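# A characterization of stable linear programming problems in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

We consider a dual pair of linear programming problems with fixed closed convex cones in arbitrary real Banach spaces. The pair is called stable if both problems have optimal solutions after every sufficiently small norm perturbation of the operator, the right-hand side and the cost. We prove that stability is equivalent to the two classical regularity conditions together with a descent condition in the second dual. It is also equivalent to solvability of the primal problem alone under small joint perturbations of the right-hand side and the cost. No reflexivity, separability or compactness is assumed. On the set of stable data the optimal value is directionally differentiable, the primal optimal set is weakly compact and weakly upper semicontinuous, and the primal solution is generically unique. For a class of cones that includes the positive cones of $L^1$ and of the trace class, stability is reduced to an inequality for the multipliers of the unperturbed problem.

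## Introduction

Robinson [14] showed that a finite-dimensional linear program and its dual remain solvable under all small changes of the data exactly when both constraint systems are regular; see also Asmanov [1]. Hoa [10, Theorem 2.2] extended this equivalence to programs whose variable space $X$ and constraint space $Y$ are reflexive. Renegar [12] developed a quantitative theory in normed spaces, based on the distances to primal and dual infeasibility. There the existence of primal solutions still rests on the reflexivity of $X$. Other stability results take $X$ finite-dimensional [4], or impose compactness on level sets or on nearly optimal solutions [2, Chapter 4]. Recently Khanh, Khoa and Mo [7] characterized attainment with zero duality gap in general dual pairs by conditions of closedness type. They vary the right-hand side or the cost and keep the operator fixed.

Without reflexivity, regularity is not sufficient for stability, and weak compactness of the level sets is not necessary. Examples 1 and 2 below show this in $\ell^1$ and $L^1$. Our main result, Theorem 2.2, gives a necessary and sufficient condition for all Banach spaces and all closed convex cones. It also shows that solvability under perturbations of the right-hand side and the cost forces solvability under perturbations of the operator. To our knowledge, neither statement was known in this generality. When $X$ is reflexive the new condition holds automatically, so Hoa's theorem is a special case.

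Section 1 collects the standard consequences of regularity. It then derives a descent inequality from the local version of James' theorem due to Moors and White [8, 9]. Section 2 contains the main theorem, whose central step is a contraction estimate for the distance from $X$ of an optimal solution in $X^{**}$. We then study the optimal value and the optimal set, and close with special cases.

## 1. Regularity and optimal solutions in the second dual

Let $X,Y$ be real Banach spaces, and fix nonempty closed convex cones $C\subset X$ and $K\subset Y$. Their negative polar cones are $C^\circ\subset X^*$ and $K^\circ\subset Y^*$. The data $d=(A,b,c)$ range over $\mathscr L(X,Y)\times Y\times X^*$, with $\|d\|=\max\{\|A\|,\|b\|,\|c\|\}$. Put
$$F(A,b)=\{x\in C: b-Ax\in K\},\qquad G(A,c)=\{y^*\in K^\circ: A^*y^*-c\in C^\circ\}.$$
The two problems are
$$(\mathscr P_d)\quad \text{minimize }\langle c,x\rangle\text{ over }F(A,b),\qquad\quad(\mathscr D_d)\quad\text{maximize }\langle y^*,b\rangle\text{ over }G(A,c).$$
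Their optimal sets are $P(d)$ and $D(d)$, and $v(d)$ is the infimum in $(\mathscr P_d)$. Perturbed data are written $d'=(A',b',c')$. The regularity conditions of [10] are
$$(R_p)\quad AC+K-\mathbb R_+b=Y,\qquad\qquad(R_d)\quad -A^*K^\circ+C^\circ+\mathbb R_+c=X^*.$$

We regard each space as a subspace of its second dual, and write $A$ also for $A^{**}$. A bar denotes the weak* closure in the second dual. A closed convex set $F\subset X$ satisfies $\overline F\cap X=F$. The *relaxed* feasible and optimal sets are
$$\widehat F(A,b)=\{\xi\in\overline C: b-A\xi\in\overline K\},\qquad \widehat P(d)=\{\xi\in\widehat F(A,b):\langle c,\xi\rangle=v(d)\}.$$
Thus $\widehat P(d)\cap X=P(d)$. Weak duality takes the form
$$\langle c,\xi\rangle-\langle y^*,A\xi+\kappa\rangle\ge0\qquad(\xi\in\overline C,\ \kappa\in\overline K,\ y^*\in G(A,c)).\tag{1.1}$$

The next two propositions are essentially known (compare [2, 12, 13]). We prove them in the form needed for the second dual.

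**PROPOSITION 1.1.** *Let $(R_p)$ hold at $d$. There are $M\ge1$ and an open ball $U$ centred at $d$ such that the following hold for every $d'\in U$.*

(a) *Every $\omega\in Y^{**}$ can be written as $\omega=A'u+k-tb'$ with $u\in\overline C$, $k\in\overline K$, $t\ge0$ and $\|u\|+t\le M\|\omega\|$. If $\omega\in Y$, one can take $u\in C$ and $k\in K$.*

(b) *$F(A',b')$ contains a point of norm at most $M\|b'\|$. If $g\in X^*$ is bounded below on $F(A',b')$, its infimum there equals $\langle y^*,b'\rangle$ for some $y^*\in G(A',g)$.*

(c) *$\widehat F(A',b')=\overline{F(A',b')}$.*

Proof. (a) If a bounded operator between Banach spaces maps a closed convex cone onto the whole target space, preimages can be chosen in the cone with a linear bound on their norms [17, Theorem 2.1]. This gives the assertion for $d'=d$ and $\omega\in Y$, with some constant $M_0\ge1$.

Let $\|d'-d\|<1/(2M_0)$. Replacing $(A,b)$ by $(A',b')$ in such a representation leaves a remainder of norm at most $\|\omega\|/2$. Represent the remainder in the same way, and continue. The resulting series converge and the cones are closed, so the assertion holds with $M=2M_0$.

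For $\omega\in Y^{**}$, Goldstine's theorem gives a net in $Y$, bounded by $\|\omega\|$, that converges weak* to $\omega$. The corresponding triples $(u,k,t)$ are bounded, and any weak* cluster point represents $\omega$.

(b) Applying (a) to $\omega=b'$ gives the feasible point $u/(1+t)$. Hence the convex function $\varphi(y)=\inf\{\langle g,x\rangle:x\in F(A',y)\}$ is bounded above near $b'$. It is finite at $b'$, so it has a subgradient $y^*$ there. For $x\in C$ and $k\in K$,
$$\langle y^*,A'x+k\rangle\le\varphi(b'+A'x+k)-\varphi(b')\le\langle g,x\rangle .$$
Thus $y^*\in G(A',g)$. From $\varphi(0)\le0$ we get $\langle y^*,b'\rangle\ge\varphi(b')$, and (1.1) gives equality.

(c) The set $\widehat F(A',b')$ is weak* closed and contains $F(A',b')$. By (b) and (1.1), every $g\in X^*$ has the same infimum on the two sets. The separation theorem for the weak* topology completes the proof. ∎

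The Lagrangian $\ell_d(\xi,y^*)=\langle c,\xi\rangle+\langle y^*,b-A\xi\rangle$ is linear in $d$.

**PROPOSITION 1.2.** *Let $(R_p)$ and $(R_d)$ hold at $d$. Then $U$, $M$ and a number $L\ge1$ can be chosen so that, in addition, the following hold for all $d',d''\in U$.*

(a) *Every $g\in X^*$ can be written as $g=A'^*z-s-tc'$ with $z\in K^\circ$, $s\in C^\circ$, $t\ge0$ and $\|z\|+t\le M\|g\|$.*

(b) *For $\xi\in\widehat F(A',b')$ and $y^*\in G(A',c')$,*
$$\|\xi\|\le M\max\{\|b'\|,\langle c',\xi\rangle\},\qquad\|y^*\|\le M\max\{\|c'\|,-\langle y^*,b'\rangle\}.\tag{1.2}$$

(c) *The sets $\widehat P(d')$ and $D(d')$ are nonempty, their elements have norm at most $L$, and the value of $(\mathscr D_{d'})$ is $v(d')$.*

(d) *For $\xi'\in\widehat P(d')$, $\xi''\in\widehat P(d'')$, $y'\in D(d')$ and $y''\in D(d'')$,*
$$\ell_{d''-d'}(\xi'',y')\le v(d'')-v(d')\le\ell_{d''-d'}(\xi',y'').\tag{1.3}$$
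*In particular, $v$ is Lipschitz on $U$.*

Proof. Part (a) follows from $(R_d)$ by the argument for Proposition 1.1(a).

For (b), let $\|g\|\le1$ and represent $-g$ as in (a). Then $\langle g,\xi\rangle\le-\langle z,b'\rangle+t\langle c',\xi\rangle$. Likewise, representing $y\in Y$ with $\|y\|\le1$ as in Proposition 1.1(a) gives $\langle y^*,y\rangle\le\langle c',u\rangle-t\langle y^*,b'\rangle$. These two inequalities imply (1.2).

For (c), take $g=c'$ in (a). Then $z/(1+t)\in G(A',c')$ has norm at most $M\|c'\|$. By (1.1) and Proposition 1.1(b), $|v(d')|\le M\|b'\|\|c'\|$, and the dual problem attains the value $v(d')$. Now (1.2) gives a bound $L$ valid throughout $U$. It also shows that a minimizing sequence is bounded, and its weak* cluster points belong to $\widehat P(d')$.

For (d), we have $\ell_{d'}(\xi',y^*)\le v(d')\le\ell_{d'}(\xi,y')$ for all $\xi\in\overline C$ and $y^*\in K^\circ$, and similarly for $d''$. Subtraction gives (1.3). ∎

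Under regularity, therefore, the only remaining question is whether $\widehat P(d')$ meets $X$.

**DEFINITION.** The data $d$ satisfy the *descent condition* $(R_*)$ if there is $r>0$ with the following property. For every $b'\in Y$ with $\|b'-b\|<r$ and every $\xi\in\widehat F(A,b')$, there is $x\in F(A,b')$ such that
$$\langle c,x\rangle+r\|x-\xi\|\le\langle c,\xi\rangle.\tag{1.4}$$

**REMARK.** The condition involves only the unperturbed operator and cost. If $X$ is reflexive, it holds with $x=\xi$, whatever the space $Y$.

To relate $(R_*)$ to solvability we use two known theorems.

*Moors–White* ([9, Theorem 4.13]; see also [8]). Let $\varphi$ be a continuous convex function on a nonempty open convex set $O\subset X^*$. If $\partial\varphi(h)\cap X\ne\emptyset$ for every $h\in O$, then $\partial\varphi(h)\subset X$ for every $h\in O$.

*Brøndsted–Rockafellar* [3]. Let $\varphi$ be a proper lower semicontinuous convex function on a Banach space, let $\varepsilon,\lambda>0$, and let $\eta$ be an $\varepsilon$-subgradient of $\varphi$ at $h$. Then there are $h'$ and $\zeta\in\partial\varphi(h')$ with $\|h'-h\|\le\lambda$ and $\|\zeta-\eta\|\le\varepsilon/\lambda$.

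**THEOREM 1.3.** *Let $F\subset X$ be nonempty, closed and convex, and let $c\in X^*$ and $R>0$. Suppose that every $c'$ with $\|c'-c\|<R$ is bounded below on $F$. The following are equivalent.*

(a) *Every $c'$ with $\|c'-c\|<R$ attains its infimum on $F$.*

(b) *For every $r\in(0,R)$ and every $\xi\in\overline F$, some $x\in F$ satisfies (1.4).*

Proof. Let $\sigma(h)=\sup_{x\in F}\langle h,x\rangle$, and let $O$ be the open ball of radius $R$ about $-c$. The function $\sigma$ is convex, lower semicontinuous and finite on $O$, so it is continuous on $O$. Its conjugate is the indicator function of $\overline F$, and $\partial\sigma(h)$ is the set of maximizers of $h$ on $\overline F$.

If $\|c'-c\|<R$, then $\sigma\le S$ on some closed ball of radius $\rho>0$ about $-c'$. Hence $\rho\|\xi\|\le S+\langle c',\xi\rangle$ for $\xi\in\overline F$. The sublevel sets of $c'$ on $\overline F$ are therefore weak* compact.

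(b)⇒(a). Let $\xi$ minimize $c'$ on $\overline F$. Choose $r$ with $\|c'-c\|<r<R$, and take $x$ from (1.4). Then
$$\langle c',x-\xi\rangle\le\langle c,x-\xi\rangle+r\|x-\xi\|\le0,$$
so $x$ minimizes $c'$ on $F$.

(a)⇒(b). By the Moors–White theorem, $\partial\sigma(h)\subset X$ for all $h\in O$. The function $\langle c,\cdot\rangle+r\|\cdot-\xi\|$ is weak* lower semicontinuous, and its sublevel sets on $\overline F$ are weak* compact. Let $\eta$ minimize it on $\overline F$. Comparison with $\xi$ gives
$$\langle c,\eta\rangle+r\|\eta-\xi\|\le\langle c,\xi\rangle,$$
so it suffices to prove that $\eta\in X$.

Minimality and the triangle inequality give $\langle c,\eta-\zeta\rangle\le r\|\eta-\zeta\|$ for all $\zeta\in\overline F$. Since $\sigma$ is continuous at $-c$, Fenchel's duality theorem yields
$$\inf_{\|h+c\|\le r}\big[\sigma(h)-\langle h,\eta\rangle\big]=\max_{\zeta\in\overline F}\big[\langle c,\eta-\zeta\rangle-r\|\eta-\zeta\|\big]=0.$$
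Thus, for each $\varepsilon>0$, the point $\eta$ is an $\varepsilon$-subgradient of $\sigma$ at some $h$ with $\|h+c\|\le r$. Apply the Brøndsted–Rockafellar theorem with $\lambda=(R-r)/2$. It gives $h'\in O$ and $\zeta\in\partial\sigma(h')\subset X$ with $\|\zeta-\eta\|\le\varepsilon/\lambda$. Since $\varepsilon$ is arbitrary and $X$ is norm closed in $X^{**}$, we conclude that $\eta\in X$. ∎

## 2. Descent and stability of the dual pair

We call $d$ *stable* if $P(d')$ and $D(d')$ are nonempty for all $d'$ in some neighbourhood of $d$. The stable data form an open set $\mathscr S$.

A relaxed solution $\xi$ for the operator $A+E$ satisfies the constraints for $A$ with the right-hand side shifted by $-E\xi$. This shift may lie outside $Y$, where $(R_*)$ says nothing. However, its distance from $Y$ is at most $\|E\|\operatorname{dist}(\xi,X)$, and this leads to a contraction. Estimates modulo $X$ in $X^{**}$ are familiar from the theory of tauberian operators [5].

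**PROPOSITION 2.1.** *If $(R_p)$, $(R_d)$ and $(R_*)$ hold at $d$, then $\widehat P(d')\subset X$ for all $d'$ sufficiently close to $d$.*

Proof. Take $U,M,L$ from Section 1 and $r$ from $(R_*)$. Put $N=M(\|c\|+r)+L(1+M\|b\|)$. Let $d'\in U$, and suppose that $\varepsilon=\|d'-d\|$ satisfies
$$(1+3L+2ML\|b\|)\varepsilon<r,\qquad(1+L)\varepsilon\le r/2,\qquad2(M+2N/r)\varepsilon<1.\tag{2.1}$$
Let $\xi\in\widehat P(d')$ and $y^*\in D(d')$. Write $E=A'-A$ and $\kappa=b'-A'\xi\in\overline K$. Assume, for a contradiction, that $\delta=\operatorname{dist}(\xi,X)>0$.

We first move $\xi$ to a point that is relaxed feasible for $A$ and a right-hand side in $Y$. Choose $x_0\in X$ with $\|\xi-x_0\|\le2\delta$. Since $\delta\le\|\xi\|\le L$, we have $\|x_0\|\le3L$. Put $\omega=E(\xi-x_0)$, so that $\|\omega\|\le2\varepsilon\delta$. Proposition 1.1(a), applied at $d$, gives
$$Au+k=\omega+tb,\qquad u\in\overline C,\quad k\in\overline K,\quad t\ge0,\quad\|u\|+t\le M\|\omega\|.$$
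Set $\zeta=\xi+u$. Since $A\xi+\kappa=b'-E\xi$, we obtain
$$A\zeta+(\kappa+k)=b'-Ex_0+tb=:b''\in Y.$$
Thus $\zeta\in\widehat F(A,b'')$, and the first inequality in (2.1) gives $\|b''-b\|<r$. By $(R_*)$ there is $x\in F(A,b'')$ with
$$r\|\zeta-x\|\le\langle c,\zeta-x\rangle.\tag{2.2}$$

Next we show that $\zeta$ is nearly optimal for a cost close to $c$. Put $c''=c'-E^*y^*$. Then $c''-A^*y^*=c'-A'^*y^*$, so $y^*\in G(A,c'')$. Also $\|c''-c\|\le r/2$ by (2.1). From (2.2) and weak duality,
$$\frac r2\|\zeta-x\|\le\langle c'',\zeta-x\rangle\le\langle c'',\zeta\rangle-\langle y^*,b''\rangle.$$
The right-hand side equals
$$\big[\langle c'',\xi\rangle-\langle y^*,b'-E\xi\rangle\big]+\big[\langle c'',u\rangle-\langle y^*,\omega+tb\rangle\big].$$
The first bracket is $\langle c',\xi\rangle-\langle y^*,b'\rangle=0$. The second is at most $N\|\omega\|$. Since $x\in X$,
$$\delta\le\|\xi-x\|\le\|u\|+\|\zeta-x\|\le(M+2N/r)\|\omega\|\le2(M+2N/r)\varepsilon\delta<\delta.$$
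This is a contradiction. ∎

We can now prove the main result.

**THEOREM 2.2.** *Let $X,Y$ be arbitrary real Banach spaces, and let $C,K$ be nonempty closed convex cones in them. For $d=(A,b,c)$ the following are equivalent.*

(i) *Both $(\mathscr P_{d'})$ and $(\mathscr D_{d'})$ have optimal solutions for all $d'=(A',b',c')$ in a neighbourhood of $d$.*

(ii) *The problem $(\mathscr P_{(A,b',c')})$ has an optimal solution for all $(b',c')$ in a neighbourhood of $(b,c)$.*

(iii) *The conditions $(R_p)$, $(R_d)$ and $(R_*)$ hold at $d$.*

*In this case, for all $d'$ near $d$ there is no duality gap and $\widehat P(d')=P(d')$.*

Proof. Clearly (i) implies (ii).

Assume (ii). For $y\in Y$ and small $\tau>0$ we have $b+\tau y\in AC+K$, which gives $(R_p)$. By Proposition 1.1(b), $G(A,c')\ne\emptyset$ for all $c'$ near $c$. Thus, for $g\in X^*$ and small $\tau>0$, we have $c-\tau g\in A^*K^\circ-C^\circ$. This gives $(R_d)$.

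Choose $R>0$ such that $(A,b',c')\in U$ and $P(A,b',c')\ne\emptyset$ whenever $\|b'-b\|<R$ and $\|c'-c\|<R$. For each such $b'$, apply Theorem 1.3 to $F(A,b')$. The weak* closure of this set is $\widehat F(A,b')$ by Proposition 1.1(c). Hence $(R_*)$ holds with $r=R/2$, and (iii) follows.

Assume (iii). For $d'$ near $d$, Proposition 1.2(c) shows that $\widehat P(d')$ and $D(d')$ are nonempty and that there is no gap. Proposition 2.1 gives $\widehat P(d')=P(d')$. This proves (i) and the last assertion. ∎

Stability alone now supplies the compactness needed for sensitivity analysis. Part (a) of the next theorem extends [10, Theorem 2.3], whose proof concerns the weak topology. Part (b) extends the marginal value formula of Williams [16], by the usual saddle point argument. Part (c) uses a tilting argument that is standard for subdifferential maps [11].

**THEOREM 2.3.** *On the set $\mathscr S$ of stable data the following hold.*

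(a) *The sets $P(d)$ are weakly compact, and $P$ is upper semicontinuous from the norm topology to the weak topology.*

(b) *The function $v$ is locally Lipschitz. For every $d\in\mathscr S$ and every direction $e$ in the data space,*
$$\lim_{t\downarrow0}\frac{v(d+te)-v(d)}t=\min_{x\in P(d)}\max_{y^*\in D(d)}\ell_e(x,y^*)=\max_{y^*\in D(d)}\min_{x\in P(d)}\ell_e(x,y^*).$$

(c) *At every point $d$ of a dense $G_\delta$ subset of $\mathscr S$, the set $P(d)$ is a singleton and $P$ is upper semicontinuous for the norm of $X$.*

Proof. (a) The set $P(d)=\widehat P(d)$ is weak* compact and lies in $X$, so it is weakly compact. Let $d_n\to d$ and $x_n\in P(d_n)$. By Proposition 1.2, $(x_n)$ is bounded, $\langle c,x_n\rangle\to v(d)$, and $\operatorname{dist}(b-Ax_n,K)\to0$. Hence every weak* cluster point of $(x_n)$ lies in $\widehat P(d)=P(d)$, and is a weak cluster point in $X$. The sequence therefore cannot stay outside a weakly open set containing $P(d)$.

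(b) The Lipschitz property is Proposition 1.2(d). Let $t_n\downarrow0$ be such that the difference quotients $q_n$ converge to some $q$. Choose $x_n\in P(d+t_ne)$ and $y_n^*\in D(d+t_ne)$. By (1.3),
$$\ell_e(x_n,y^*)\le q_n\le\ell_e(x,y_n^*)\qquad(x\in P(d),\ y^*\in D(d)).$$
As in (a), $(x_n)$ has a weak cluster point $\tilde x\in P(d)$. The bounded sequence $(y_n^*)$ has a weak* cluster point $\tilde y^*$. This point lies in $D(d)$, because the polar cones are weak* closed and $v$ is continuous.

The function $\ell_e(\cdot,y^*)$ is weakly continuous, and $\ell_e(x,\cdot)$ is weak* continuous for $x\in X$. Therefore
$$\max_{y^*\in D(d)}\ell_e(\tilde x,y^*)\le q\le\min_{x\in P(d)}\ell_e(x,\tilde y^*).$$
Since $\sup\inf\le\inf\sup$, both expressions in the formula equal $q$, and the extrema are attained. The quotients are bounded for small $t$, so the limit exists.

(c) Srivatsa [15] proved that a weakly upper semicontinuous map with nonempty values, from a metric space into a Banach space, has a selection that is a pointwise norm limit of a sequence of norm continuous maps. Let $p$ be such a selection of $P$ on $\mathscr S$. By Baire's theorem, $p$ is norm continuous at each point $d$ of a dense $G_\delta$ set.

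Given such a $d$ and $\varepsilon>0$, take an open neighbourhood $V\subset\mathscr S$ of $d$ on which $\|p(\cdot)-p(d)\|\le\varepsilon$. Let $d'\in V$, $x\in P(d')$ and $g\in X^*$ with $\|g\|\le1$. For small $t>0$, the point $x_t=p(A',b',c'+tg)$ is within $\varepsilon$ of $p(d)$. Optimality of $x$ and $x_t$ gives $\langle g,x_t\rangle\le\langle g,x\rangle$, so $\langle g,p(d)-x\rangle\le\varepsilon$. Hence $\|x-p(d)\|\le\varepsilon$, which proves both claims. ∎

**REMARK.** The weak topology in (a) cannot be replaced by the norm topology, even in Hilbert space. Take $C=\{(t,x)\in\mathbb R\times\ell^2:x\ge0,\ \|x\|\le t\}$, the constraint $t=1$, and the cost $\sum x_n/n$. Both regularity conditions hold, and the unique solution is $(1,0)$. Reversing the sign of the $n$th cost coefficient moves the solution to $(1,e_n)$.

We turn to cones for which $(R_*)$ can be tested with multipliers. Say that $C$ *splits* if there are a cone $C_s\subset\overline C$ containing $0$ and a number $\theta>0$ such that
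$$\overline C=C+C_s,\qquad\operatorname{dist}(\mu,X)\ge\theta\|\mu\|\quad(\mu\in C_s).$$
The zero cone and all closed convex cones in reflexive spaces split, with $C_s=\{0\}$. The positive cones of $\ell^1$, of $L^1$ and of the self-adjoint trace class split with $\theta=1$. In these cases $C_s$ consists of the positive singular functionals, by the classical decomposition into normal and singular parts (see [6, Chapter IV]).

**THEOREM 2.4.** *Suppose that $C$ and $K$ split. Then $d$ is stable if and only if $(R_p)$ and $(R_d)$ hold and there is $\gamma>0$ such that*
$$\langle c,\mu\rangle-\langle y^*,A\mu+\kappa\rangle\ge\gamma\|\mu\|\tag{2.3}$$
*for all $y^*\in G(A,c)$ with $\langle y^*,b\rangle\ge v(d)-\gamma$, and all $\mu\in C_s$, $\kappa\in K_s$ with $A\mu+\kappa\in Y$.*

Proof. Take a common $\theta$ for the two cones. For $\mu,\kappa$ as in the statement,
$$\theta\|\kappa\|\le\operatorname{dist}(\kappa,Y)=\operatorname{dist}(A\mu,Y)\le\|A\|\|\mu\|.$$
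Hence $\|A\mu+\kappa\|\le\Lambda\|\mu\|$, where $\Lambda=\|A\|(1+1/\theta)$. In particular, (2.3) is trivial for $\mu=0$.

Let $d$ be stable. By Theorem 2.2, the conditions $(R_p)$, $(R_d)$ and $(R_*)$ hold. Fix $x_0\in P(d)$ and $t>0$ with $t\Lambda<r$. By homogeneity we may assume $\|\mu\|=1$. The point $\xi=x_0+t\mu$ belongs to $\widehat F(A,b')$ for $b'=b+t(A\mu+\kappa)$, and $\operatorname{dist}(\xi,X)\ge t\theta$. By (1.4) and weak duality,
$$v(d)+t\langle c,\mu\rangle\ge\langle y^*,b'\rangle+rt\theta\ge v(d)-\gamma+t\langle y^*,A\mu+\kappa\rangle+rt\theta.$$
Thus (2.3) holds as soon as $\gamma(1+1/t)\le r\theta$.

Conversely, assume the stated conditions. Let $d'=(A,b',c')\in U$ and $\varepsilon=\|d'-d\|$, and take $\xi\in\widehat P(d')$ and $y'\in D(d')$. Write $\xi=x+\mu$ and $b'-A\xi=k+\kappa$ according to the splittings. Then $A\mu+\kappa=b'-Ax-k\in Y$, and
$$0=\big[\langle c',x\rangle-\langle y',Ax+k\rangle\big]+\big[\langle c',\mu\rangle-\langle y',A\mu+\kappa\rangle\big].$$
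Both brackets are nonnegative by (1.1), so both vanish.

By Proposition 1.2(a), $c-c'=A^*z-s-tc$ with $z\in K^\circ$, $s\in C^\circ$, $t\ge0$ and $\|z\|+t\le M\varepsilon$. Then $y^*=(y'+z)/(1+t)$ belongs to $G(A,c)$, and $\|y^*-y'\|\le ML\varepsilon$. Since $\langle y',b'\rangle=v(d')$ and $v$ is Lipschitz, we have $\langle y^*,b\rangle\ge v(d)-\gamma$ for small $\varepsilon$. Now (2.3) gives
$$\gamma\|\mu\|\le\langle c-c',\mu\rangle-\langle y^*-y',A\mu+\kappa\rangle\le(1+ML\Lambda)\varepsilon\|\mu\|.$$
For small $\varepsilon$ this forces $\mu=0$, so $\xi\in P(d')$. Condition (ii) of Theorem 2.2 therefore holds. ∎

Suppose, in particular, that $Y$ is finite-dimensional, that $C$ splits with $C_s\neq\{0\}$, and that $(R_p)$ and $(R_d)$ hold. By (1.2), the sets of multipliers in Theorem 2.4 are compact, and they decrease to $D(d)$ as $\gamma\downarrow0$. The function
$$q(y^*)=\inf\{\langle c-A^*y^*,\mu\rangle:\mu\in C_s,\ \|\mu\|=1\}$$
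is continuous. Consequently, *$d$ is stable if and only if $q>0$ on $D(d)$.*

For the positive cone of $\ell^1$, we have $q(y^*)=\liminf_n(c_n-\langle y^*,Ae_n\rangle)$. For the positive trace class operators on an infinite-dimensional Hilbert space, $q(y^*)$ is the least point of the essential spectrum of $c-A^*y^*$.

**EXAMPLE 1.** Let $X=\ell^1$, with indices $n\ge0$ and positive cone $C$. Take $Y=\mathbb R$, $K=\{0\}$ and
$$Ax=-x_0+\sum_{n\ge1}x_n,\qquad b=0,\qquad c=(1,1,\dots).$$
Both regularity conditions hold, since $AC=\mathbb R$ and $0\in G(A,c')$ for $\|c'-c\|<1$. If only $c$ is slightly perturbed, $0$ remains optimal. If only $b$ is perturbed, $|b'|e_0$ or $b'e_1$ is optimal.

Now let $\varepsilon>0$, and take $b'=\varepsilon$, $c'_0=1$ and $c'_n=1+\varepsilon/n$ for $n\ge1$. The infimum is $\varepsilon$, and it is not attained. Thus $(R_*)$ cannot be dropped from Theorem 2.2(iii), and the perturbations in Theorem 2.2(ii) must be joint.

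**EXAMPLE 2.** Let $Y=L^1[0,1]$ and $K=\{0\}$, and let $X=Y\times Y$ with the sum norm and positive cone $C$. For any $b\in Y$, consider
$$\text{minimize }\int_0^1(u+w)\quad\text{subject to}\quad u-w=b,\quad u,w\ge0.$$
Regularity holds as in Example 1. For $\mu=(\mu_1,\mu_2)\in C_s$, the functional $A\mu=\mu_1-\mu_2$ is singular, so it lies in $Y$ only if it is zero. Since $\langle c,\mu\rangle=\|\mu\|$, inequality (2.3) holds with $\gamma=1$. The problem therefore remains solvable under all small perturbations of the data, including perturbations of $A$ that are not weakly compact.

On the other hand, each sublevel set above the optimal value contains all pairs $(b^++h,\,b^-+h)$ with $h\ge0$ and $\int h$ sufficiently small. None of these sublevel sets is weakly compact, and neither $X$ nor $Y$ is reflexive.
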